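\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Shapley value and the $\tau$-value in Big Boss games: a short proof of the Guardiola--Meca inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Big Boss game, one player is indispensable to every coalition of positive worth. Guardiola and Meca proved that, when the Shapley value of such a game is replaced by its $\tau$-value, no player gains more than the Big Boss. We prove this theorem, for every Big Boss game, in a few lines. A single random coalition yields the Shapley payoffs of all the players, and the theorem is the expectation of one of the inequalities that define the class. No binomial sums or auxiliary lemmas are needed. The argument also determines the cases of equality.

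\bigskip\noindent\textbf{Key words:} Big Boss games, Shapley value, $\tau$-value, random orders

\noindent\textbf{2020 AMS Subject classification:} 91A12
\end{abstract}

\section{Introduction}

Many cooperative situations depend on an agent without whom nothing can be produced, such as the owner of the land or the only holder of a piece of information \citep{muto1989}. The Big Boss games of \citet{muto1988} model such situations. Besides the indispensable agent, they have weak players, any group of whom contributes to the grand coalition at least the sum of what its members contribute separately.

This model has been developed in several directions. \citet{potters1989} replace the Big Boss by a clan of indispensable players, and \citet{bahel2016} studies the core and the bargaining set of games with veto players. More recently, \citet{ozcan2025} examine a parametric version of the $\tau$-value on Big Boss games.

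The comparison of the Shapley value $\phi$ with the $\tau$-value goes back to \citet{muto1988}. They show that the Big Boss $b$ satisfies $\phi_b\leq\tau_b$, with equality exactly in convex games. The main theorem of \citet[Theorem~3.7]{guardiola2025} adds that
\[
\tau_b-\phi_b\geq\tau_j-\phi_j\qquad\text{for every weak player }j.
\]
Their proof is the only earlier one known to us. It expands both sides over coalitions and regroups the terms. It then evaluates three sums of factorials and binomial coefficients to recognize the result as a nonnegative combination of the defining inequalities of the class.

In this paper, we reach the same inequality without these computations. Let $R$ consist of the Big Boss and its predecessors in a uniformly random order. Shapley's formula shows at once that $\phi_b-\phi_j$ is the expected worth of $R\setminus\{j\}$. The definition of a Big Boss game bounds this worth from above, and the expectation of the bound is $\tau_b-\tau_j$. Since only one estimate is made, the cases of equality can be read off as well.

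The ingredients are classical. Random orders are due to \citet{shapley1953}. The identity for $\phi_b-\phi_j$ is a special case of the balanced contributions property of \citet{myerson1980}, although we obtain it directly. The bound $\phi_b\leq\tau_b$ of \citet{muto1988} is what the same estimate gives with $R$ in place of $R\setminus\{j\}$. Our contribution is the observation that these ingredients suffice.

The paper is arranged as follows. Section~\ref{pre} fixes the notation. Section~\ref{main} presents the theorem, its cases of equality, and its consequences for the projected Shapley value of Guardiola and Meca. Section~\ref{con} contains final remarks, and the proofs are collected in the Appendix.

\section{Preliminaries on cooperative game theory}\label{pre}

A TU-game on $N=\{1,\dots,n\}$, with $n\geq2$, is a function $v:2^N\to\mathbb{R}$ such that $v(\emptyset)=0$. We write $s=|S|$ and $M_i=v(N)-v(N\setminus\{i\})$. The game is convex if, for every player $i$, the contribution $v(S\cup\{i\})-v(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$.

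The Shapley value \citep{shapley1953} pays player $i$ the amount
\begin{equation}\label{sh}
\phi_i(v)=\sum_{\emptyset\neq S\subseteq N}p(S)\,\bigl[v(S)-v(S\setminus\{i\})\bigr],
\qquad p(S)=\frac{(s-1)!\,(n-s)!}{n!}.
\end{equation}
The sum is usually restricted to the coalitions containing $i$. The other terms are zero, and we keep them so that the range of summation is the same for all players.

Following \citet{muto1988}, $v$ is a Big Boss game with Big Boss $b\in N$ if:
\begin{itemize}
\item[(B1)] $v(S)\leq v(T)$ whenever $S\subseteq T$;
\item[(B2)] $v(S)=0$ whenever $b\notin S$;
\item[(B3)] $v(S)\leq v(N)-\sum_{i\in N\setminus S}M_i$ whenever $b\in S$.
\end{itemize}
The class of these games is denoted by $BBG^N$, and $W=N\setminus\{b\}$ is the set of weak players. By (B1), every $M_i$ is nonnegative.

The $\tau$-value \citep{tijs1981} is the point with coordinate sum $v(N)$ on the segment joining $M=(M_i)_{i\in N}$ to the vector $m$ given by $m_i=\max_{S\ni i}\{v(S)-\sum_{k\in S\setminus\{i\}}M_k\}$. For $v\in BBG^N$, \citet{muto1988} show that
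\begin{equation}\label{tau}
\tau_b(v)=v(N)-\frac12\sum_{i\in W}M_i,
\qquad
\tau_j(v)=\frac12M_j\quad(j\in W).
\end{equation}
Indeed, (B1) and (B2) give $M_b=v(N)$ and $m_j=0$ for $j\in W$, while (B3) gives $m_b=v(N)-\sum_{i\in W}M_i$. The required point is therefore $(m+M)/2$. Formulas \eqref{sh} and \eqref{tau} are also the starting point of \citet{guardiola2025}.

\section{The Shapley value and the $\tau$-value for Big Boss games}\label{main}

Our only tool is the coalition that is present just after the Big Boss arrives.

\begin{definition}[Arrival coalition]\label{R}
Choose one of the $n!$ orders of $N$ uniformly at random. The arrival coalition $R$ consists of $b$ and all the players who precede $b$.
\end{definition}

We first illustrate the argument on a game of \citet[Example~3.3]{guardiola2025}.

\begin{example}
Let $N=\{1,2,3\}$ and $b=1$, with $v(\{1\})=56$, $v(\{1,2\})=111$, $v(\{1,3\})=136$ and $v(N)=140$. Then $M_2=4$, $M_3=29$, $\phi(v)=(106.5,\,10.5,\,23)$ and $\tau(v)=(123.5,\,2,\,14.5)$. Removing player $2$ from $R$ gives:
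\[
\begin{array}{c|c|c|c|c||c}
R & \{1\} & \{1,2\} & \{1,3\} & N & \text{mean}\\ \hline
\text{probability} & 1/3 & 1/6 & 1/6 & 1/3 & \\
v(R\setminus\{2\}) & 56 & 56 & 136 & 136 & 96\\
\text{its bound in (B3)} & 107 & 107 & 136 & 136 & 121.5
\end{array}
\]
The first mean is $\phi_1(v)-\phi_2(v)$, and the second is $\tau_1(v)-\tau_2(v)$.
\end{example}

The two means have this interpretation in every Big Boss game, and this gives the main result.

\begin{theorem}[\citealp{guardiola2025}]\label{te}
Let $v\in BBG^N$. Then
\[
\tau_b(v)-\phi_b(v)\geq\max_{j\in W}\,\{\tau_j(v)-\phi_j(v)\}.
\]
\end{theorem}

The rest of this section concerns consequences, none of which is needed to prove Theorem~\ref{te}. For $j\in W$ and $S\ni b$, denote the slacks in Theorem~\ref{te} and in (B3) by
\[
\Delta_j=\bigl[\tau_b(v)-\phi_b(v)\bigr]-\bigl[\tau_j(v)-\phi_j(v)\bigr],
\qquad
g(S)=v(N)-\sum_{i\in N\setminus S}M_i-v(S).
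\]

\begin{corollary}\label{eq}
Let $v\in BBG^N$ and $j\in W$. Then $\Delta_j=\E[g(R\setminus\{j\})]$. In particular, $\Delta_j=0$ if and only if $g(S)=0$ for every coalition $S$ that contains $b$ and omits $j$.
\end{corollary}

Guardiola and Meca apply their theorem to the following allocation. Define $d\in\mathbb{R}^N$ by $d_j=M_j$ for $j\in W$ and $d_b=-\sum_{j\in W}M_j$. The $\tau$-diagonal is the segment of allocations
\[
\tau^\rho(v)=\tau(v)+\bigl(\rho-\tfrac12\bigr)d,\qquad 0\leq\rho\leq1,
\]
in which each weak player $j$ receives $\rho M_j$. The projected Shapley value $\tau^{\alpha^v}(v)$ is the point of this segment nearest to $\phi(v)$ in Euclidean distance, with the convention $\alpha^v=1$ if $d=0$. It treats every weak player at least as well as the $\tau$-value does.

\begin{corollary}[\citealp{guardiola2025}]\label{col}
Let $v\in BBG^N$. Then $\alpha^v\geq\frac12$.
\end{corollary}

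\citet[Proposition~3.9]{guardiola2025} also show that $\alpha^v=\frac12$ characterizes convexity when $M_j>0$ for all $j\in W$. Corollary~\ref{eq} gives a direct proof, which allows one of these numbers to vanish.

\begin{proposition}\label{conv}
Let $v\in BBG^N$, with $M_j>0$ for at least one weak player and $M_j=0$ for at most one. Then $v$ is convex if and only if $\alpha^v=\frac12$.
\end{proposition}

The equivalence can fail when two of them vanish.

\begin{example}
Let $N=\{1,2,3,4\}$ and $b=1$. Give worth $2$ to $\{1,2,3\}$, $\{1,2,4\}$ and $N$, worth $1$ to the other coalitions containing player $1$, and worth $0$ to the rest. Then $(M_2,M_3,M_4)=(1,0,0)$, and the only nonzero value of $g$ is $g(\{1,2\})=1$. Thus $v\in BBG^N$ and $\Delta_2=0$, so $\alpha^v=\frac12$ by formula \eqref{rho} in the Appendix. The game is not convex, since player $3$ contributes $1$ to $\{1,2\}$ and $0$ to $\{1,2,4\}$.
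\end{example}

\section{Concluding Remarks}\label{con}

The inequality of Guardiola and Meca is condition (B3) averaged over the coalition $R\setminus\{j\}$. Each hypothesis has a visible role in the proof. Condition (B2) allows one random coalition to serve for all the players, (B3) supplies the only estimate, and (B1) is needed only to identify \eqref{tau} with the $\tau$-value. The factor $\frac12$ in \eqref{tau} is matched by the probability that a weak player arrives after the Big Boss.

\citet{guardiola2025} propose extending their results to clan games. Identity \eqref{one} below uses only (B2), so it holds there with any member of the clan in the role of $b$. It may be a useful starting point for that question.

\section*{Appendix - Proofs}

\begin{proof}[Proof of Theorem \ref{te}]
For $S\ni b$, exactly $(s-1)!\,(n-s)!$ orders give $R=S$, so this event has probability $p(S)$. By (B2), the terms of \eqref{sh} with $b\notin S$ vanish. Hence
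\begin{equation}\label{one}
\phi_i(v)=\E\bigl[v(R)-v(R\setminus\{i\})\bigr]\qquad\text{for every }i\in N.
\end{equation}
Fix $j\in W$. The coalition $R\setminus\{j\}$ always contains $b$ and omits $j$. It omits any other weak player exactly when that player comes after $b$, which has probability $\frac12$. Using in turn \eqref{one} with $v(R\setminus\{b\})=0$, then (B3), and then \eqref{tau}, we get
\begin{equation}\label{key}
\phi_b(v)-\phi_j(v)
=\E\bigl[v(R\setminus\{j\})\bigr]
\leq v(N)-M_j-\frac12\sum_{i\in W\setminus\{j\}}M_i
=\tau_b(v)-\tau_j(v).
\end{equation}
That is, $\tau_j(v)-\phi_j(v)\leq\tau_b(v)-\phi_b(v)$.
\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{eq}]
The two sides of the inequality in \eqref{key} differ by $\E[g(R\setminus\{j\})]$. Moreover, $g\geq0$, and the values that $R\setminus\{j\}$ takes with positive probability are exactly the coalitions that contain $b$ and omit $j$.
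\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{col}]
This deduction follows \citet[Proposition~3.5]{guardiola2025}. If $d=0$, then $\alpha^v=1$. Otherwise, $\alpha^v$ is the point of $[0,1]$ nearest to the minimizer of $\|\tau(v)+(\rho-\frac12)d-\phi(v)\|^2$ over $\rho\in\mathbb{R}$. That minimizer is
\begin{equation}\label{rho}
\rho^v=\frac12+\frac{\langle\phi(v)-\tau(v),d\rangle}{\|d\|^2}
=\frac12+\frac{1}{\|d\|^2}\sum_{j\in W}M_j\Delta_j.
\end{equation}
Every summand is nonnegative by (B1) and Theorem~\ref{te}.
\end{proof}

\medskip

\begin{proof}[Proof of Proposition \ref{conv}]
We show that both conditions are equivalent to $g\equiv0$.

Since $d\neq0$, formula \eqref{rho} shows that $\alpha^v=\frac12$ if and only if $\Delta_j=0$ for every $j\in W$ with $M_j>0$. By Corollary~\ref{eq}, this means that $g(S)=0$ for every $S\ni b$ that omits such a player. By hypothesis, any other $S\ni b$ omits at most one player, and then $g(S)=0$ by the definition of $M$. Thus $\alpha^v=\frac12$ if and only if $g\equiv0$.

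Suppose that $v$ is convex, take $S\ni b$, and add the players of $N\setminus S$ to $S$ one at a time. Each player $i$ contributes at most $M_i$, so $g(S)\leq0$, and (B3) gives $g(S)=0$. Conversely, if $g\equiv0$, then $v(S)=v(\{b\})+\sum_{i\in S\cap W}M_i$ for every $S\ni b$. The Big Boss therefore contributes $v(\{b\})+\sum_{i\in T}M_i$ to a coalition $T\subseteq W$. A weak player $j$ contributes $M_j$ to a coalition containing $b$, and $0$ to any other. As $M\geq0$, all these contributions are nondecreasing in the coalition, so $v$ is convex.
\end{proof}

\end{document}
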